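# The least width for optimal approximation of continuous functions by very deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform approximation of continuous functions on $[0,1]^\nu$ by fully-connected ReLU networks of fixed width with $W$ weights. Yarotsky proved that width $2\nu+10$ gives the optimal rate $O(\omega_f(O(W^{-2/\nu})))$, and Liu and Chen proved that width $\nu+11$ suffices. We determine the least such width in every dimension: it is $\max(\nu+1,3)$. In particular, three units per layer give the optimal rate in the plane, with no logarithmic loss. Dimension one is the only dimension in which the optimal rate needs more width than universality does. There, networks of width two are universal, but their worst-case error on Lipschitz functions is at least $c/(W\ln^3W)$. Together these results give the complete diagram of feasible pairs of width and power rate.

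## 1 Introduction

Very deep ReLU networks approximate faster than a count of their parameters would suggest. The main theorem of Yarotsky (2018) shows that networks with $W$ weights approximate every $f\in C([0,1]^\nu)$ with uniform error $O(\omega_f(O(W^{-2/\nu})))$, and that a fully-connected architecture of width $2\nu+10$ is enough. The power $2/\nu$ cannot be increased. The result has since been extended to smooth functions (Yarotsky and Zhevnerchuk, 2020; Siegel, 2023) and to networks growing in both width and depth (Shen et al., 2022; Nagler, 2026).

A parallel line of work asks how narrow a universal network can be (Park et al., 2021; Cai, 2023; Hwang, 2023). For scalar functions and the uniform norm the answer is $\nu+1$, by Hanin and Sellke (2017). Their construction has the much slower power $1/(\nu+1)$ in general, and the power $1$ if $\nu=1$.

The closest work to ours is that of Liu and Chen (2024), who obtain the optimal rate with width $\nu+1$ in integral norms and with width $\nu+11$ in the uniform norm. The distinction between the norms matters. In an integral norm one may discard a set of small measure and pack the input into one number, which frees the other units for computation. In the uniform norm no input may be discarded.

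In the present paper we find the least width at which the optimal uniform rate holds. It is $\nu+1$ for all $\nu\ge2$, and $3$ for $\nu=1$. The two lowest dimensions are the delicate ones. In the plane, the whole depth budget is only proportional to the number of grid cells along one side of the square. On the line, the expected answer $\nu+1$ is false.

We borrow several ideas.

- Data are stored by the bit extraction technique of Bartlett et al. (1998), and we use the spike functions of Yarotsky (2018).
- Cai (2023) and Hwang (2023) treat narrow networks as compositions of invertible maps.
- Computing a value in an occupied register and then undoing the computation goes back to Bennett (1973) and Ben-Or and Cleve (1992).
- Our subdivision of the domain is that of the Sierpiński–Pólya curve (see Sagan, 1994).
- The lower bound uses the counting method of Goldberg and Jerrum (1995).

Section 2 states the results and Section 3 discusses them. The proofs are in Sections 4 and 5.

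## 2 The results

For $f\in C([0,1]^\nu)$ let
$$\omega_f(r)=\max\{|f(\mathbf x)-f(\mathbf y)|:|\mathbf x-\mathbf y|\le r\},$$
with the Euclidean distance. A network of width $H$ and depth $L$ has $L$ hidden layers of $H$ units with activation $x_+=\max(x,0)$, followed by an affine output unit. Only neighboring layers are connected. For fixed $\nu$ and $H$, the number $W$ of weights has the order of $L$. Unless stated otherwise, constants depend only on $\nu$.

We call a power $p>0$ *feasible at width $H$* if there are constants $a,c$ such that, for every depth and every $f\in C([0,1]^\nu)$, some choice of weights gives a function $\widetilde f$ with
$$\|f-\widetilde f\|_\infty\le a\,\omega_f(cW^{-p}).\tag{1}$$
The feasible powers turn out to be exactly the following.

| | $H\le\nu$ | $H=\nu+1$ | $H\ge\nu+2$ |
|---|---|---|---|
| $\nu=1$ | none | $p\le1$ | $p\le2$ |
| $\nu\ge2$ | none | $p\le2/\nu$ | $p\le2/\nu$ |

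We first collect the known facts used in this diagram.

**Proposition 1.**

a) *(Yarotsky, 2018, Theorem 1a.) No $p>2/\nu$ is feasible at any width.*

b) *(Hanin and Sellke, 2017, Theorem 1.) Networks of width $H\le\nu$ are not dense in $C([0,1]^\nu)$.*

c) *(Hanin and Sellke, 2017, remark ending Section 2.) For $\nu=1$, the power $p=1$ is feasible at width $2$.*

Our first theorem shows that the power in c) cannot be improved.

**Theorem 1.** *There is $c>0$ such that for every $L\ge2$ some nondecreasing 1-Lipschitz function $f$ on $[0,1]$ satisfies*
$$\|f-\widetilde f\|_\infty\ge\frac{c}{L\ln^3L}$$
*for all networks $\widetilde f$ of width $2$ and depth $L$, with arbitrary real weights.*

Our main result is that there is no other obstruction.

**Theorem 2.** *Let $\nu\ge1$, $H=\max(\nu+1,3)$ and $a>\frac12$. There is $c=c(\nu,a)$ such that for every $L\ge1$ and every $f\in C([0,1]^\nu)$ some network $\widetilde f$ of width $H$ and depth $L$ satisfies*
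$$\|f-\widetilde f\|_\infty\le a\,\omega_f(cW^{-2/\nu}).$$

Hence, for every $p$ in the fast phase $(\frac1\nu,\frac2\nu]$, the least width at which $p$ is feasible is $\max(\nu+1,3)$.

The threshold $\frac12$ for $a$ cannot be lowered either. A given architecture has boundedly many linear pieces along a segment. So its error on $f=\frac12\cos(\lambda x_1)$ is at least $\frac12$ for large $\lambda$, whereas $\omega_f\le1$.

We explain the idea of Theorem 2 for $\nu\ge2$. To resolve a grid of $M^\nu$ cells we may use $O(M^{\nu/2})$ layers. We keep the state of the network on a "book" of three half-hyperplanes in $\mathbb R^{\nu+1}$. One page holds the inputs not yet processed, and the other two form a hyperplane with a free coordinate. A front sweeps through the first page and transfers its points to this hyperplane, where they accumulate the further increments of $f$.

Advancing the front by one cell at $n$ separate places costs $O(\sqrt n)$ layers, by a reversible form of bit extraction. We therefore let the front branch. At stage $k$ it advances at about $2^kM^{\nu-2}$ places, by about $M2^{-k/2}$ cells. Done cell by cell, each of the roughly $2\log_2M$ stages would use the entire budget.

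The key step, Lemma 6, removes this logarithmic loss. We encode the next $b$ increments at each place in the *position* of that place, and then apply a cheap operation that does not depend on $f$. This operation also acts at all the unwanted positions, but a separation of scales makes its effect there arbitrarily small. The cost of a stage falls by a factor of about $\sqrt b$, and the costs become summable.

## 3 Discussion

The fast phase of Yarotsky (2018) is thus present at every universal width, with the single exception $(\nu,H)=(1,2)$. The exception is not caused by a shortage of linear pieces, since width two can iterate the tent map and create exponentially many. The reason is that uniform approximation of a monotone function is decided by the *first* passages through given levels. We show that the activation patterns of first passages can be found in $O(\ln L)$ rounds of algebraic tests, in place of the usual $L$ rounds.

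The proof of Theorem 2 separates scales repeatedly, and we give no bounds on the magnitude or precision of the weights. At width two, a factor $\ln^3L$ remains between Theorem 1 and Proposition 1c). We do not address the logarithmic gap in the least depth required when the width is allowed to grow.

## 4 Preliminaries and proof of Theorem 1

### 4.1 Preliminaries

A *cut* of $\mathbb R^H$ is a map $\mathbf x\mapsto\mathbf x+\ell(\mathbf x)_+\mathbf v$, where $\ell$ is affine and $\nabla\ell\cdot\mathbf v=-1$. Choose affine coordinates consisting of $-\ell$ and $H-1$ functions constant along $\mathbf v$. In these coordinates the cut applies ReLU to the first coordinate and keeps the others.

On a compact set, a coordinate passes through a ReLU unit unchanged if we add a large constant and subtract it afterwards. So, on a compact set, any composition of at most $L$ cuts and of affine maps is implemented with width $H$ and depth $L$.

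We will use the following standard fact.

**Counting bound.** *Let $Q\ge2$. Consider at most $Q$ first-order formulas over the reals in $k$ common free variables. Suppose that each has $O(1)$ quantified variables and involves at most $Q$ polynomials of degree at most $Q$. Then the formulas take at most $Q^{O(k)}$ different vectors of truth values.*

Indeed, $O(1)$ applications of Collins's projection give $Q^{O(1)}$ polynomials of degree $Q^{O(1)}$ in the free variables. The truth values are constant on the connected components of their sign conditions, and there are $Q^{O(k)}$ such components (Basu et al., 2006, Chapters 5, 7 and 11).

### 4.2 Proof of Theorem 1

A small change of the weights preserves a strict error bound. We may therefore assume that the first weight vector is nonzero and all the $2\times2$ weight matrices are invertible. Moving the affine maps to the output by conjugation, we write
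$$\widetilde f(x)=\ell(h_N(x)),\qquad h_j(x)=P_j\circ\dots\circ P_1(x,0),\qquad N=2L.$$
Here $\ell$ is affine and the maps $P_j(\mathbf q)=\mathbf q+\ell_j(\mathbf q)_+\mathbf v_j$ are cuts of the plane. There are $O(N)$ real parameters.

Let $\mathcal A$ be the union of the horizontal axis and the lines $\{\ell_j=0\}$. Each $P_j$ maps $\mathcal A$ into itself. The *nodes* are the crossing points of these lines and the points $h_0(0),\dots,h_N(0)$. A *ray* is a half-line in $\mathcal A$ starting at a node. There are $N^{O(1)}$ rays.

For an interval of indices $I=\{a+1,\dots,b\}$ put $P_I=P_b\circ\dots\circ P_{a+1}$. The *$I$-pattern* of a point records which of these cuts move it when they are applied in order. The points with a given pattern $\alpha$ form a convex set $D_\alpha$, on which $P_I$ is affine.

**Lists of patterns.** Bisect $\{1,\dots,N\}$ recursively, in $O(\ln N)$ levels. For each resulting interval $I$ we define a list $\mathcal S_I$. If $|I|=1$, it contains both patterns. Otherwise let $I'$ and $I''$ be the first and second halves of $I$. A pair in $\mathcal S_{I'}\times\mathcal S_{I''}$ belongs to $\mathcal S_I$ if it is the $I$-pattern of a point $\mathbf q$ on some ray, and
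$$\text{no earlier point of that ray with $I'$-pattern in $\mathcal S_{I'}$ has image $P_{I'}(\mathbf q)$ under $P_{I'}$.}\tag{2}$$

**First passages are listed.** Suppose that $\widetilde f(x')\ne\widetilde f(x)$ for all $x'\in[0,x)$. We claim that, for each of our intervals $I=\{a+1,\dots,b\}$, the $I$-pattern of $\mathbf q=h_a(x)$ belongs to $\mathcal S_I$.

The path $h_a|_{[0,x]}$ runs in $\mathcal A$ and starts at a node. Let $\mathbf p$ be the last node it visits. Then the segment $[\mathbf p,\mathbf q]$ lies on a ray from $\mathbf p$ and is covered by the path. A point of this segment other than $\mathbf q$ equals $h_a(x')$ for some $x'<x$, so its image under $P_{I'}$ differs from that of $\mathbf q$. Thus (2) holds, and the claim follows by induction on $|I|$.

**The lists are short.** Fix a ray $r$, let $\mathbf q\in r$ witness a pair $(\alpha',\alpha'')\in\mathcal S_I$, and put $\mathbf q'=P_{I'}(\mathbf q)$. The sets $r\cap D_\alpha$, $\alpha\in\mathcal S_{I'}$, are disjoint intervals. By (2), $\alpha'$ labels the first of them whose image contains $\mathbf q'$. Also $\mathbf q'\in D_{\alpha''}$.

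The pair is therefore determined by the membership of $\mathbf q'$ in $k=|\mathcal S_{I'}|+|\mathcal S_{I''}|$ convex sets. On each of the $N+1$ lines there are at most $4k+1$ possibilities. Summing over the rays gives $|\mathcal S_I|\le N^{O(1)}(k+1)$. Hence all lists have size $\exp(O(\ln^2N))$.

**There are few families of lists.** Now let the parameters vary. Fix the full pattern of the input $x=0$, in at most $2^N$ ways. The points $h_j(0)$ then become polynomials in the parameters.

Suppose the lists at the lower levels are also fixed. The statement that a given pair belongs to $\mathcal S_I$ is a first-order formula in the parameters. It quantifies over the node, the point $\mathbf q$ and the earlier point, and it involves $\exp(O(\ln^2N))$ polynomials of degree $O(N)$. By the counting bound, all the lists of one level together can be chosen in $\exp(O(N\ln^2N))$ ways. So there are at most $\exp(O(N\ln^3N))$ families of lists.

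**Test functions.** For $\boldsymbol\xi\in\{-1,1\}^n$ let $f_{\boldsymbol\xi}$ be the piecewise linear function with
$$f_{\boldsymbol\xi}(0)=0,\qquad f_{\boldsymbol\xi}\Big(\frac in\Big)=\frac i{2n}+\frac{\xi_i}{4n},\quad i=1,\dots,n.$$
Its slopes lie in $[0,1]$. If $\|f_{\boldsymbol\xi}-\widetilde f\|_\infty<\frac1{4n}$, then $\xi_i=1$ exactly when $\widetilde f(x)=\frac i{2n}$ for some $x\in[0,\frac in]$.

The least such $x$ is a first passage, so we may require the pattern of $x$ to lie in $\mathcal S_{\{1,\dots,N\}}$. Given that list, the counting bound applies to these $n$ statements too. If every $f_{\boldsymbol\xi}$ is approximated with error below $\frac1{4n}$, we conclude that
$$2^n\le\exp\big(O(N\ln^3N+N\ln n)\big).$$
This fails for $n=\lceil CN\ln^3N\rceil$ with a large constant $C$. ∎

## 5 Proof of Theorem 2

Section 5.1 constructs the homeomorphisms we need, and Section 5.2 turns them into operations of a network of width $\nu+1$. Section 5.3 approximates Lipschitz functions. In these three sections $\nu\ge2$. Section 5.4 treats $\nu=1$ and general continuous functions.

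### 5.1 Homeomorphisms of low cost

We write points of $\mathbb R^\nu$ as $(\mathbf s,y)$, where $\mathbf s=(s,\mathbf z)$ and $\mathbf z\in\mathbb R^{\nu-2}$. For $\nu=2$ the variable $\mathbf z$ is absent.

A *kink* is a map $\mathbf x\mapsto\mathbf x+\ell(\mathbf x)_+\mathbf v$ of $\mathbb R^\nu$, with $\ell$ affine and nonconstant and $\nabla\ell\cdot\mathbf v>-1$. It is a homeomorphism whose inverse is a kink. A *word of length $m$* is a composition of at most $m$ kinks and of invertible affine maps.

The *cost* $[G]$ of a homeomorphism $G$ is the least $m$ such that $G$ is a locally uniform limit of words of length $m$. Composition and inversion of homeomorphisms of $\mathbb R^\nu$ are continuous for this convergence (Arens, 1946). Hence
$$[GG']\le[G]+[G'],\qquad[G^{-1}]=[G].$$
A bound on the cost passes to every homeomorphism obtained as a limit.

For a continuous function $c(\mathbf s)$ put $S_c(\mathbf s,y)=(\mathbf s,y+c(\mathbf s))$ and $[c]=[S_c]$.

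A *stretch along $y$* keeps $\mathbf s$ and acts by
$$y\mapsto y+\sum_{j=1}^J\kappa_j\,(y-p_j(\mathbf s))_+.$$
Here $J=O(1)$, the *knots* $p_1\le\dots\le p_J$ are continuous functions, and the slopes $m_j=1+\kappa_1+\dots+\kappa_j$ are positive numbers. Stretches along other coordinates are defined in the same way. No cost bound below depends on the sizes of numerical coefficients.

**Lemma 1.**

a) *We have $[c+c']\le[c]+[c']$, and $[\alpha c]\le[c]$ for $\alpha\in\mathbb R$.*

b) *Let $\psi:\mathbb R\to\mathbb R$ be Lipschitz. Suppose that $U_\epsilon(\mathbf s,y)=(\mathbf s,y+\epsilon\psi(y))$ has cost at most $m$ for all small $\epsilon>0$. Then $[\psi\circ c]\le2[c]+m$. In particular, $[c_+]\le2[c]+1$.*

c) *A stretch along $y$ has cost at most $\sum_j(2[p_j]+1)$.*

*Proof.* Part a) follows by composing and by rescaling $y$.

For b), let $D_\epsilon(\mathbf s,y)=(\mathbf s,\epsilon y)$. The map $D_\epsilon^{-1}S_c^{-1}U_\epsilon S_cD_\epsilon$ adds $\psi(c(\mathbf s)+\epsilon y)$ to $y$. Let $\epsilon\to0$.

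For c), take $j=J,\dots,1$ in turn and dilate the region above the graph of $p_j$ by $m_j/m_{j-1}$, where $m_0=1$. Each of these maps is a kink conjugated by $S_{p_j}$. ∎

**Periodic maps.** Let $\Lambda_N(t)$ be $\operatorname{dist}(t,\mathbb Z)$ on $[0,N]$ and zero elsewhere. A function is *simple* if it is obtained from the coordinates by $O(1)$ affine combinations and operations $t\mapsto t_+$. It is *$N$-simple* if the operations $\Lambda_{N'}$, with integers $N'\le N$, are also allowed. Minima and maxima are available in both classes.

We write $\operatorname{pl}(N)$ for any bound of the form $C\ln^C(2N)$. A *lattice box* is a set $\mathcal I=\prod_{l=1}^{\nu-1}\{0,\dots,N_l-1\}$.

Let all $N_l\le N$, and let $\varphi$ be simple and supported in $[-\frac18,\frac18]^{\nu-1}$. Then $\sum_{\mathbf i\in\mathcal I}\varphi(\mathbf s-\mathbf i)$ is $N$-simple. Indeed, for $0\le i<N$,
$$\Lambda_N(t+\tfrac14)-\tfrac14=t-i\quad\text{if }|t-i|\le\tfrac14.\tag{3}$$
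Substitute these functions of the coordinates $s_l$ into $\varphi$. Then clip the result between $\pm A\min_l(\Lambda_{N_l}(s_l+\frac12)-\frac14)_+$, with $A$ large.

**Lemma 2.** *Each of the following has cost $\operatorname{pl}(N)$.*

a) *An $N$-simple function of $\mathbf s$.*

b) *The composition of the translates of a map $G$ by the vectors $(\mathbf i,0)$, $\mathbf i\in\mathcal I$, where all $N_l\le N$. Here $G$ is a stretch along $s$ whose knots $p_j(\mathbf z,y)$ are simple, bounded by $\frac18$ in absolute value and supported in $[-\frac18,\frac18]^{\nu-1}$, with $\sum_j\kappa_j=0$ and $\sum_j\kappa_jp_j=0$.*

c) *A homeomorphism that changes only $s$, acts on each of $N$ consecutive equal intervals of the $s$-axis by a translate of one stretch, and is the identity elsewhere. The stretch is assumed to be the identity outside its interval. Its knots lie in the interval and are simple functions of $y$.*

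*Proof.* We first reduce b) and c) to $O(1)$ kinks and maps $S_c$ with $N$-simple $c$.

In b), the map $G$ is supported in the cube $[-\frac18,\frac18]^\nu$. Add $y$ to $s$, subtract the function (3) of $s$ from $y$, and add $y$ to $s$ again. For $|u|,|y|\le\frac18$, this sends $(s,y)=(i+u,y)$ to $(i+y,-u)$. So it turns each translated cube by a right angle. Conjugation by this homeomorphism converts the map in b) into a single stretch along $y$. Its knots are sums of translates of simple functions, hence $N$-simple, and Lemma 1c) applies.

In c) we may ignore $\mathbf z$. Split the intervals into four residue classes and rescale each class to the intervals $[i-\frac18,i+\frac18]$. Measure the knots from the centers. Being bounded and piecewise linear, they are constant near $y=\pm\infty$. Multiply them by a trapezoid $\chi(y)$ that equals $1$ on a long interval. After rescaling $y$ we are in case b). Now let the long interval exhaust the line.

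Let $\tau(N)$ be the largest cost of a map $y\mapsto y+\epsilon\Lambda_{N'}(y)$ with $N'\le N$ and $0<\epsilon<1$. It is at most $2N+1$. By Lemma 1, $N$-simple functions cost $O(\tau(N))$. Moreover, $N^2$-simple functions are $N$-simple, because
$$\Lambda_{N^2}(t)=\Lambda_N\big(N\Lambda_N(t/N)\big),\qquad\Lambda_{N'}(t)=\min\big(\Lambda_{N^2}(t),(N'-t)_+\big)\quad(N'\le N^2).$$
After exchanging $s$ and $y$, the maps defining $\tau(N^2)$ have the form c). The reduction above thus gives $\tau(N^2)\le C\tau(N)$. Hence $\tau(N)=\operatorname{pl}(N)$, and all three statements follow. ∎

**Storing data in positions.** The next lemma is the only place where long strings of data are extracted from weights.

**Lemma 3.** *Let $\mathcal I$ be a lattice box with $n$ points. Let $B\ge1$, $\beta=2^{-B-5}$, and $w_{\mathbf i}\in\{0,\dots,2^B-1\}$ for $\mathbf i\in\mathcal I$. There is a compactly supported homeomorphism $\pi$ of $\mathbb R^{\nu-1}$ with $[\pi\times\mathrm{id}]=O(\sqrt{nB}+B)$ and*
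$$\pi(\mathbf i+\mathbf u)=\mathbf i+\big(\beta(w_{\mathbf i}+u_1),u_2,\dots,u_{\nu-1}\big)\quad\text{for }\mathbf i\in\mathcal I,\ \|\mathbf u\|_\infty\le\tfrac18.$$

*Proof.* Put $\gamma=\beta/(1-\beta)$. We first construct, for small $\delta>0$, a word $T$ that translates the cube of radius $\delta$ about each point $(\mathbf i,0)$ by $\delta\gamma w_{\mathbf i}$ in the direction $s$.

Replace $s=s_1$ by the coordinate $x=s_1+N_1s_2+N_1N_2s_3+\cdots$, which numbers the points $0,\dots,n-1$. Let $k=\lceil\sqrt{n/B}\rceil$ and write the number of a point as $qk+j$ with $0\le j<k$. Let $\xi_{q,j,r}$, $0\le r<B$, be the binary digits of its $w_{\mathbf i}$. Digits of missing points are zero.

Each step below adds a function of $x$ to $y$, or a function of $y$ to $x$. We take these functions piecewise linear and constant near the current positions of the $n$ points. Every step is then a translation near each point.

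1. Add $q/n+\sum_{j',r}\xi_{q,j',r}4^{j'B+r}$ to $y$. This depends only on $q=\lfloor x/k\rfloor$.
2. Subtract $qk$ from $x$. This is possible because $y$ now determines $q$.
3. Add $2\sum_r4^{jB+r}$ to $y$. This depends only on $x=j$.
4. For $e=kB-1,\dots,0$, choose $A_e$ larger than all current values of $x$. Add $A_ed$ to $x$, where $d=\lfloor y/4^e\rfloor\in\{0,1,2,3\}$. Then subtract $4^e\lfloor x/A_e\rfloor=4^ed$ from $y$.

The resulting word $\Phi$ has length $O(n/k+kB)=O(\sqrt{nB}+B)$. At $e=j'B+r$, the digit $d$ equals $3$ exactly when $j'=j$ and $\xi_{q,j,r}=1$. Define $\Phi'$ by also adding $\delta\gamma2^r$ to $x$ in this case. If $\delta$ is small, the cubes stay in the regions where all the functions are constant. Then $T=\Phi^{-1}\Phi'$ is as required.

Next let $\psi$ be a piecewise linear homeomorphism of $\mathbb R$ with four knots, supported in $[-\frac14,\frac14]$, with $\psi(t)=\beta t$ for $|t|\le\frac3{16}$. Let $\chi(\mathbf z,y)\in[0,1]$ be simple, equal to $1$ on the cube of radius $\frac18$ and to $0$ outside the cube of radius $\frac14$. The map $s\mapsto\chi\psi(s/\chi)$, understood as the identity where $\chi=0$, is a stretch.

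Place a copy of this stretch, shrunk by the factor $\delta$, at each point $(\mathbf i,0)$. By Lemma 2b), the resulting map $G$ costs $\operatorname{pl}(n)$. The map $TGT^{-1}$ consists of the same copies, shifted by $\delta\gamma w_{\mathbf i}$, and is the identity elsewhere. Note that $\gamma w_{\mathbf i}\le\frac1{16}$. So, in units of $\delta$, it acts on the cube of radius $\frac18$ about $(\mathbf i,0)$ by
$$u_1\mapsto\gamma w_{\mathbf i}+\beta(u_1-\gamma w_{\mathbf i})=\beta(w_{\mathbf i}+u_1).$$

To restore the unit scale, conjugate in each coordinate of $\mathbf s$ by a map of Lemma 2c) that sends $i+u$ to $i+\delta u$ for $|u|\le\frac13$. The result preserves $y$, and its action on $\mathbf s$ is independent of $y$ for small $|y|$. Rescaling $y$ and passing to the limit gives $\pi\times\mathrm{id}$. ∎

### 5.2 Computing with width $\nu+1$

Write points of $\mathbb R^{\nu+1}$ as $(\mathbf x,t)=(\mathbf s,y,t)$.

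**Kinks by cuts.** Consider a kink with data $\ell,\mathbf v$, and choose $\mathbf u$ with $\nabla\ell\cdot\mathbf u=-1$. The two cuts
$$(\mathbf x,t)\mapsto\big(\mathbf x+\ell(\mathbf x)_+\mathbf u,\ t-\ell(\mathbf x)_+\big),\qquad(\mathbf x,t)\mapsto\big(\mathbf x+(-t)_+(\mathbf v-\mathbf u),\ t_+\big)$$
together apply the kink on $\{t=0\}$ and fix the set $\{\ell\le0,\ t\ge0\}$. We may also exchange the two sides of $\{\ell=0\}$, since the kink is an invertible affine map composed with a kink for $-\ell$.

Say that a word *spares* $P\subset\mathbb R^\nu$ if, at each of its kinks, the current image of $P$ lies on one side of the hyperplane $\{\ell=0\}$. We have shown the following.

> $(*)$ If a word $G$ of length $m$ spares $P$, then $2m$ cuts and affine maps implement $G\times\mathrm{id}$ on $(\mathbb R^\nu\times\{0\})\cup(P\times[0,\infty))$.

**The book.** Let $\mathcal B$ be the union of the *base* $\{t=0\}$ and the *stem* $\{y=0,\ t\ge0\}$. Its three *pages* are the stem and the two halves of the base. Each page has coordinates $(\mathbf s,h)$, where $h\ge0$ is the distance to $\{y=t=0\}$.

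The cut $(y,t)\mapsto(y-y_+,t-y_+)$, followed by $(y,t)\mapsto(t,-y)$, permutes the pages cyclically. So an operation available on one page is available on all of them.

For a continuous map $\Theta:\mathcal B\to\mathcal B$, its *depth* $\langle\Theta\rangle$ is the least $m$ with the following property. On every compact $X\subset\mathcal B$, the map $\Theta$ is a uniform limit of compositions of at most $m$ cuts and of affine maps, each composition sending $X$ into $\mathcal B$. Depth is subadditive under composition, and bounds on it pass to locally uniform limits.

**Lemma 4.** *Let $F$ be a homeomorphism of $\mathbb R^\nu$. Let $K$ be a word of length $O(1)$ that is the identity on an open set containing $F^{-1}(\{y\le0\})$. The map that applies $FKF^{-1}$ on one page and fixes the other two has depth $O([F]+1)$.*

*Proof.* Take the page $\{y\ge0,\ t=0\}$. Choose $R$ so that the given compact set and its image lie in $(-R,R)^{\nu+1}$. For small $y_0>0$, the box $V=[-R,R]^{\nu-1}\times[-R,2y_0]$ is sent by $F^{-1}$ into the open set fixed by $K$.

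Replace $F$ by a sufficiently close word $F'$. The word $G=F'KF'^{-1}$ approximates $FKF^{-1}$ and is *exactly* the identity on $V$. It may fail to spare the foot $P=[-R,R]^{\nu-1}\times\{0\}$ of the stem, so we first shrink the foot.

Choose a point $(\mathbf s^0,y^0)$ near $(\mathbf 0,y_0)$ whose successive images avoid the hyperplanes of all the kinks of $G$. The excluded points form a nowhere dense set. Use the affine coordinates
$$y-y^0,\qquad y-y^0+\eta(s_l-s^0_l),\quad l=1,\dots,\nu-1.$$
For small $\eta>0$ they are all negative on $P$, and all positive on $[-R,R]^\nu\setminus V$. Let $\Sigma$ multiply each of these coordinates by $\epsilon\in(0,1)$ when it is negative, and keep it otherwise.

The map $\Sigma$ is a word of length $\nu$ that spares $P$ and contracts it toward $(\mathbf s^0,y^0)$. For small $\epsilon$, the word $\Sigma^{-1}G\Sigma$ therefore spares $P$.

Also, $\Sigma$ fixes $[-R,R]^\nu\setminus V$. It maps $V$ into itself, since it moves each $s_l$ toward $s_l^0$ and $y$ toward $y^0$. As $G$ is injective and fixes $V$, we have $\Sigma^{-1}G\Sigma=G$ on the given compact set. Apply $(*)$. ∎

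In particular, a stretch of one page with positive knots $p_j$ has depth $O(1+\sum_j[p_j])$, by the proof of Lemma 1c). By taking limits we may allow nonnegative knots and zero slopes.

**Feeds.** Let $c(\mathbf s)$ and $\theta(\mathbf s)$ be bounded continuous functions with $|c|\le\theta$. The *feed* $Z_{c,\theta}:\mathcal B\to\mathcal B$ preserves $\mathbf s$ and acts as follows.

- A base point $y$ goes to the base point $y+c$.
- A stem point $t\le\theta$ goes to the base point $\operatorname{sign}(c)(|c|-t)_+$, which lies between $0$ and $c$.
- A stem point $t\ge\theta$ goes to the stem point $t-\theta$.

The feed is the identity where $\theta=0$, and it depends continuously on $(c,\theta)$.

For a constant $A\ge0$, the feed $Z_{A,A}$ is $(y,t)\mapsto(y+(A-t)_+,(t-A)_+)$, which is one cut followed by a translation. It glues together the parts $h\le A$ of two pages, its *sources*, and transfers them to the third page.

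**Lemma 5.**

a) *We have $\langle Z_{c,\theta}\rangle=O([c]+[\theta]+1)$.*

b) *Let $\pi$ be a homeomorphism of $\mathbb R^{\nu-1}$ that is the identity for large $|s|$. The map $(\mathbf s,y,t)\mapsto(\pi(\mathbf s),y,t)$ of $\mathcal B$ has depth $O([\pi\times\mathrm{id}]+1)$.*

*Proof.* a) The feed is the composition of $Z_{c_+,c_+}$, the mirror image of $Z_{(-c)_+,(-c)_+}$, and $Z_{0,\theta-|c|}$, in this order. The last map is a stretch of the stem with a zero slope. So it is enough to treat $Z_{c,c}$ with $c\ge0$. By continuity we may assume $3\epsilon\le c\le A$ for some constants $\epsilon,A>0$.

On both source pages, lengthen the interval $[\epsilon,\ \epsilon+\epsilon(A-c)/A]$ by the factor $1+A/\epsilon$. This takes $[0,c]$ onto $[0,A]$. Apply $Z_{A,A}$. Then shorten the transferred interval by the same factor, by a stretch of the third page. The result is $Z_{c,c}$, and all the knots used are affine functions of $c$.

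b) Let $V_a$ denote translation of $s$ by $a$, and put $\pi_a=V_{-a}\pi^{-1}V_a\pi$. Then $\pi_0=\mathrm{id}$, and $\pi_R=\pi$ on a given compact set if $R$ is large.

Let $a(h)$ be $0$ for $h\le\delta$, $R$ for $h\ge2\delta$, and linear in between. On each page apply $(\mathbf s,h)\mapsto(\pi_{a(h)}(\mathbf s),h)$. This is a product of two maps of the kind in Lemma 4.

Now apply $Z_{3\delta,3\delta}$. All points remaining on the source pages have been moved by $\pi_R$. A point at height $h$ on the third page has been moved by $\pi_{a'(h)}$, where $a'(h)=a(|h-3\delta|)$. Correct this on the third page by
$$\pi_R\pi_{a'(h)}^{-1}=(\pi V_R)^{-1}\,V_{R-a'(h)}\,(\pi V_R)\,V_{a'(h)-R}.$$
Lemma 4 applies again, because $a'(h)=R$ for $h\le\delta$. In total we have applied $\pi_R$ and $Z_{3\delta,3\delta}$. Let $\delta\to0$. ∎

**Many feeds for one extraction.** We can now prove the key lemma.

**Lemma 6.** *Let $\mathcal I$ be a lattice box with $n$ points. For $1\le j\le b$ and $0\le r<B$, let $\vartheta_j$ and $\varphi_{j,r}$ be simple functions supported in $[-\frac12,\frac12]^{\nu-1}$, with $\sum_r|\varphi_{j,r}|\le\vartheta_j$. Given bits $\xi_{\mathbf i,r}\in\{0,1\}$, put*
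$$\theta_j(\mathbf s)=\sum_{\mathbf i\in\mathcal I}\vartheta_j(\mathbf s-\mathbf i),\qquad c_j(\mathbf s)=\sum_{\mathbf i\in\mathcal I}\sum_r\xi_{\mathbf i,r}\,\varphi_{j,r}(\mathbf s-\mathbf i).$$
*Then $\Theta=Z_{c_b,\theta_b}\circ\dots\circ Z_{c_1,\theta_1}$ has depth $O\big(\sqrt{nB}+(b+B+\ln n)^C\big)$, with a constant $C$.*

*Proof.* Each $\mathbf s$ is affected by at most one $\mathbf i$. We may therefore treat $O(1)$ residue classes of $\mathcal I$ one after another. After rescaling, we may assume that the supports lie in the cube of radius $\frac1{16}$.

Take $\pi$ from Lemma 3 with $w_{\mathbf i}=\sum_r\xi_{\mathbf i,r}2^r$. Let $\Pi$ apply $\pi$ to the book and then divide $s$ by $\beta$. By Lemma 5b), both $\Pi$ and $\Pi^{-1}$ have depth $O(\sqrt{nB}+B)$. The map $\Pi$ translates the cube of radius $\frac18$ about $\mathbf i$ onto the cube about
$$\mathbf i^*=(2^{B+5}i_1+w_{\mathbf i},\ i_2,\dots,i_{\nu-1}).$$
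The $r$th binary digit of $i_1^*$ is $\xi_{\mathbf i,r}$.

Define $\Theta^*$ in the same way as $\Theta$, with two changes. Use a lattice box with sides at most $N=2^{B+5}n$ that contains all the points $\mathbf i^*$. As the bits at a lattice point, use the binary digits of its first coordinate.

For fixed $j,r$, the resulting sum of translates of $\varphi_{j,r}$ is $N$-simple. It is obtained by clipping the sum of all the translates between
$$\pm A\Big(\Lambda_N\big(2^{-r-1}(s+\tfrac12)-\tfrac14\big)-\tfrac14\Big)_+,$$
with $A$ large. By Lemmas 2a) and 5a), $\langle\Theta^*\rangle\le bB\operatorname{pl}(N)$. The same bound holds for the map $\Theta^*_\delta$ in which all the functions $c_j,\theta_j$ are multiplied by $\delta>0$.

Let $\chi(\mathbf s)\in[0,1]$ be $n$-simple, equal to $1$ on the cubes of radius $\frac1{16}$ about $\mathcal I$ and to $0$ outside the cubes of radius $\frac18$. Let $Q$ act on every page by the stretch with slope $\delta$ on $[0,R\chi(\mathbf s)]$ and slope $1$ beyond. Both $Q$ and $Q^{-1}$ have depth $\operatorname{pl}(n)$.

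The map $Q^{-1}\Pi^{-1}\Theta_\delta^*\Pi Q$ preserves $\mathbf s$. We compare it with $\Theta$ on a compact set, taking $R$ large.

- Over the cubes of radius $\frac1{16}$, the map $Q$ multiplies all relevant heights by $\delta$. Feeds are homogeneous under this scaling, so the two maps coincide.
- Over the rest of the cubes of radius $\frac18$, both maps are the identity.
- Elsewhere $Q$ and $\Theta$ are the identity, and the displacement caused by $\Theta^*_\delta$ tends uniformly to zero with $\delta$.

Letting $\delta\to0$ proves the lemma. ∎

### 5.3 Approximation of Lipschitz functions

**Proposition 2.** *Let $\nu\ge2$ and let $M=2^\mu$ be sufficiently large. Every 1-Lipschitz function $g$ on $[0,1]^\nu$ can be approximated with uniform error $O(1/M)$ by a network of width $\nu+1$ and depth $O(M^{\nu/2})$.*

The rest of this subsection proves Proposition 2.

**Discretization.** Subtract $g(\mathbf 0)$ and extend $g$ to an $O(1)$-Lipschitz function supported in $[-1,2]^\nu$. Let $\Delta$ be the right isosceles triangle $\{0\le y\le\min(s,M-s)\}$. By a homothety, identify $[-1,2]^\nu$ with the cube of side $M/8$ whose center has $y=M/4$ and all other coordinates $M/2$. This cube lies inside the prism $\Delta\times[0,M]^{\nu-2}$. In the new coordinates, $F=Mg$ is $O(1)$-Lipschitz.

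Let $\phi$ denote the spike function of Yarotsky (2018, Section 4.2), in whichever dimension is needed. It is simple, nonnegative and supported in the cube of radius $1$, and its integer translates sum to $1$. Put
$$\widehat F=\sum_{\mathbf n\in\mathbb Z^\nu}\lfloor F(\mathbf n)\rfloor\,\phi(\cdot-\mathbf n).$$
This function is $O(1)$-Lipschitz, differs from $F$ by $O(1)$, and vanishes on $\partial\Delta\times\mathbb R^{\nu-2}$. It suffices to compute $\widehat F$ with error $O(1)$.

**Opening the altitudes.** Bisect $\Delta$ repeatedly by the altitude to the hypotenuse, up to level $m=2\mu-2$. There are $2^k$ triangles of level $k$. The altitude of the $i$th one, starting from its foot, is
$$\mathbf h_{k,i}+\zeta\mathbf v_{k,i},\qquad0\le\zeta\le a_k=2^{\mu-1-\lceil k/2\rceil},$$
with $\mathbf h_{k,i}\in\mathbb Z^2$ and $\mathbf v_{k,i}\in\{-1,0,1\}^2$. In particular, $a_m=1$. We construct a parametrization of $\Delta$ in which all these altitudes are vertical.

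Let $\lambda_k(s)=2^{-k}\Lambda_{2^k}(2^ks)$. Define a map $\sigma_k(\cdot,y)$ of the line that is the identity outside $[0,1]$ and preserves each dyadic interval of length $2^{-k}$. In the local coordinate $u\in[0,1]$ of such an interval, it has slopes $2,1,0,1,2$ between the knots
$$0,\quad r,\quad\tfrac12-r,\quad\tfrac12+r,\quad1-r,\quad1,\qquad\text{where }r=\min\big((2^ky)_+,\tfrac14\big).$$
Write $\sigma_k(s)$ for this map when $r=\frac14$. Put
$$R_k(s,y)=\big(s',\ \lambda_k(s')-2y\big),\qquad s'=\sigma_k(s,y).$$

For $k=0$ and $0\le s\le\frac12$ we have $s'=\min(s+y_+,2s,\frac12)$, and hence
$$R_0(s,y)=\begin{cases}(s,\ \lambda_0(s)-2y),&y\le0,\\ (s+y,\ s-y),&0\le y\le\lambda_1(s),\\ \big(\sigma_0(s),\ (2s-\tfrac12)_+-2(y-\lambda_1(s))\big),&y\ge\lambda_1(s).\end{cases}\tag{4}$$
The other half is symmetric, and $R_k$ consists of scaled copies of $R_0$. The three lines of (4) have the following meaning.

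1. The region below the new triangles goes onto the region above the old ones, with $s$ unchanged.
2. Each triangle under the graph of $\lambda_{k+1}$ goes by a similarity onto half of a triangle under the graph of $\lambda_k$.
3. Above the new triangles, the image of a vertical line first descends part of an altitude, possibly of zero length. It then continues below the old triangles at the abscissa $\sigma_k(s)$.

Let $\Gamma=M\cdot R_0\circ\dots\circ R_{m-1}$. By induction from (4), the set $\Gamma^{-1}(\Delta)$ lies over $[0,1]$ and is a stack of *bands* between graphs of continuous functions. From bottom to top they have the labels
$$0,\ 2,\ \dots,\ m-2,\ m,\ m-1,\ \dots,\ 3,\ 1.$$
Band $m$ is $\{0\le y\le\lambda_m(s)\}$, and the top of the stack is mapped into $\partial\Delta$.

To describe band $k$, put $\rho_k=\sigma_{k+2}\circ\sigma_{k+4}\circ\cdots$, using the indices less than $m$. An empty composition is the identity. Write $\rho_k(s)=2^{-k}(i+u)$ with $u\in[0,1]$. The section of band $k$ over $s$ has length proportional to $w_k(u)$, with a factor depending only on $k$ and $M$. When this length is positive, $\Gamma$ maps the section affinely onto the segment
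$$\begin{aligned}&\mathbf h_{k,i}+\zeta\mathbf v_{k,i},&&0\le\zeta\le w_k(u)=a_k\big(1-4|u-\tfrac12|\big)_+&&(k<m),\\ &\mathbf h_{m,i}+(2u-1)\mathbf v'_{i}+\zeta\mathbf v_{m,i},&&0\le\zeta\le w_m(u)=\big(1-2|u-\tfrac12|\big)_+&&(k=m).\end{aligned}\tag{5}$$
Here $\mathbf v_i'$ is a unit vector along the hypotenuse. As $y$ grows, $\zeta$ increases for even $k$ and decreases for odd $k$. We extend $\Gamma$ by the identity in $\mathbf z$.

**Placing the input on the stem.** Replace the slopes $2,1,0,1,2$ by $2-\epsilon,1,\epsilon,1,2-\epsilon$. By Lemma 2, this turns $\Gamma$ and $\rho_k\times\mathrm{id}$ into homeomorphisms $\Gamma^\epsilon$ and $\rho_k^\epsilon\times\mathrm{id}$ of cost $\operatorname{pl}(M)$. They converge uniformly on the whole space as $\epsilon\to0$. In particular, $\Gamma\circ(\Gamma^\epsilon)^{-1}$ tends uniformly to the identity.

Let $y=Y_0(\mathbf s)$ be the bottom of the stack. The function $-Y_0$ is the sum of the thicknesses of the bands $0,2,\dots,m-2$. Each thickness is a $2^k$-simple function composed with $\rho_k$. Conjugating by $\rho_k^\epsilon\times\mathrm{id}$ and passing to the limit gives $[Y_0]=\operatorname{pl}(M)$.

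Take a word $E$ of length $\operatorname{pl}(M)$ that closely approximates $S_{-Y_0}(\Gamma^\epsilon)^{-1}$, with $\epsilon$ small. Then
$$|\Gamma(S_{Y_0}E(\mathbf x))-\mathbf x|\le1\tag{6}$$
on the input cube. So $S_{Y_0}E(\mathbf x)$ lies in the stack, with $\mathbf z\in[0,M]^{\nu-2}$.

The network first computes $E$, by $(*)$ with $P=\varnothing$. It then places the result on the stem by a linear map. The point $(\mathbf s,y)$ of the stack is now represented by the stem point with $t=y-Y_0(\mathbf s)$.

**The sweep and its accuracy.** We will choose continuous *fronts* $Y_0\le Y_1\le\dots\le Y_J$, ending at the top of the stack. Two consecutive fronts will lie in one band, and their values of $\zeta$ will differ by at most $1$. Put
$$F_j(\mathbf s)=\widehat F\big(\Gamma(\mathbf s,Y_j(\mathbf s))\big),\qquad\theta_j=Y_j-Y_{j-1},\qquad c_j=\varkappa\,(F_{j-1}-F_j).$$
Here $\varkappa>0$ is a small number, allowed to depend on $M$. Note that $F_J=0$.

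Apply the feeds $Z_{c_j,\theta_j}$ for $j=1,\dots,J$. A point transferred by the $j$th feed lands on the base between $0$ and $c_j$. The later feeds shift it by $\sum_{i>j}c_i=\varkappa F_j$. Its final coordinate $y/\varkappa$ therefore lies between $F_{j-1}(\mathbf s)$ and $F_j(\mathbf s)$. By (5) and (6), both numbers are $\widehat F(\mathbf x)+O(1)$. We take $y/\varkappa$ as the output of the network.

**Choice of the fronts.** Fix a band $k$ and put
$$b=b_k=\min\big(a_k,(k+1)^3\big).$$
For $\mathbf q\in\{0,1\}^{\nu-2}$ let $g_{\mathbf q}(\mathbf z)=\sum_{\mathbf n\equiv\mathbf q\ (\mathrm{mod}\ 2)}\phi(\mathbf z-\mathbf n)$, and order the indices $\mathbf q$ in any way. These functions sum to $1$. If $\nu=2$, there is just one, the constant $1$.

The fronts in band $k$ are given by
$$\zeta=\min\Big(w_k(u),\ eb+b\sum_{\mathbf q'<\mathbf q}g_{\mathbf q'}(\mathbf z)+j\,g_{\mathbf q}(\mathbf z)\Big),\tag{7}$$
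where $0\le e<\lceil a_k/b\rceil$ and $0\le j\le b$. We take the triples $(e,\mathbf q,j)$ in lexicographic order for even $k$, and in the reverse order for odd $k$. The $b$ feeds with the same $(e,\mathbf q)$ form a *batch*.

It suffices to implement the feeds of band $k$ in the coordinate $\rho_k(s)$. Indeed, we can conjugate their product by $\rho_k^\epsilon$, using Lemma 5b), and let $\epsilon\to0$. This adds $\operatorname{pl}(M)$ to the depth of the band.

In that coordinate a batch acts on *patches* with disjoint interiors. A patch is the product of the $i$th dyadic interval and a cube $\mathbf n+[-1,1]^{\nu-2}$ with $\mathbf n\equiv\mathbf q$. Only $\mathbf n\in[0,M]^{\nu-2}$ matter, so there are $n_k=O(2^kM^{\nu-2})$ patches.

We check the hypotheses of Lemma 6, numbering the fronts of the batch $0,\dots,b$. By (7), $\theta_j$ is the same simple function in the local coordinates of every patch, and it vanishes on the boundary of the patch.

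Put $\mathbf n_0=(\mathbf h_{k,i}+eb\mathbf v_{k,i},\mathbf n)\in\mathbb Z^\nu$. By (5) and (7), the point of the $j$th front is $\mathbf n_0+\mathbf y_j$. The components of $\mathbf y_j$ are simple functions of the local coordinates. They depend on the patch only through the orientation of its triangle, which takes $O(1)$ values. Since the spikes sum to $1$, on the patch
$$c_j=\varkappa\sum_{\mathbf m\in\mathbb Z^\nu}\big(\lfloor F(\mathbf n_0+\mathbf m)\rfloor-\lfloor F(\mathbf n_0)\rfloor\big)\big(\phi(\mathbf y_{j-1}-\mathbf m)-\phi(\mathbf y_j-\mathbf m)\big).$$

The second factor is simple and is bounded in absolute value by a multiple of $\theta_j$. Where $\theta_j>0$, both fronts have $\zeta\in[eb,eb+b]$. Hence only $O(b)$ points $\mathbf m$ contribute during the whole batch, and their first factors are integers of size $O(b)$.

Write the positive and negative parts of these integers in binary. Use a separate set of bits for each orientation, setting the unused bits to zero. For small $\varkappa$, and after an affine change of $\mathbf s$, the batch has the form required in Lemma 6, with $B=O(b\ln(2b))$.

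**The depth bound.** Band $k$ has $O(a_k/b_k)$ batches, and $a_k=O(M2^{-k/2})$. By Lemma 6, the total depth is at most a constant times
$$\operatorname{pl}(M)+M^{\nu/2}\sum_{k=0}^m\sqrt{\frac{\ln(2b_k)}{b_k}}+M\sum_{k=0}^m2^{-k/2}\big(k+1+(\nu-2)\ln M\big)^{C}.$$

The first sum is bounded. Its terms with $b_k=(k+1)^3$ belong to a convergent series. So do its terms with $b_k=a_k$, since each power of two occurs at most twice among the $a_k$.

The last term is $O(M)$ if $\nu=2$, and $M\operatorname{pl}(M)$ if $\nu\ge3$. In both cases the depth is $O(M^{\nu/2})$. Finally, by the definition of depth, the composition of all the feeds can be replaced on the compact set of inputs by an actual composition of this many cuts, with arbitrarily small further error. This proves Proposition 2. ∎

### 5.4 Completion of the proof

**Dimension one.** Let $g$ be 1-Lipschitz on $[0,1]$ with $g(0)=0$. Let $g_k$ be the piecewise linear interpolant of $2^{-k}\lfloor2^kg\rfloor$ on the grid of step $2^{-k}$, and put $g_{-1}=0$. Then $\|g-g_k\|_\infty=O(2^{-k})$, and
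$$g_k(s)-g_{k-1}(s)=2^{-k}\sum_{i=0}^{2^k}d_{k,i}\,\phi(2^ks-i)$$
with bounded integers $d_{k,i}$.

Use the book in $\mathbb R^3$, and place the input at the base point $(s,y)=(x,0)$. Apply Lemma 6 with $b=1$ and $B=O(1)$, separately to the even and odd $i$. This adds $g_k-g_{k-1}$ to $y$ with depth $O(2^{k/2})$. Summing over $k\le\mu$, we obtain error $O(1/M)$ with width $3$ and depth $O(M^{1/2})$, where $M=2^\mu$.

**General continuous functions.** Unused layers can pass their values forward. So, for every $\nu$ and $L$, networks of width $\max(\nu+1,3)$ and depth $L$ approximate all 1-Lipschitz functions with error at most
$$\epsilon_L=CL^{-2/\nu}.$$
For bounded $L$, a constant approximation suffices.

Given $f\in C([0,1]^\nu)$, put $r=\epsilon_L/(a-\frac12)$ and $\lambda=\omega_f(r)/r$. The standard regularization
$$f_*(\mathbf x)=\min_{\mathbf y\in[0,1]^\nu}\big(f(\mathbf y)+\lambda|\mathbf x-\mathbf y|\big)$$
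is $\lambda$-Lipschitz. It satisfies $0\le f-f_*\le\omega_f(r)$, because
$$f(\mathbf x)-f(\mathbf y)\le\big\lceil|\mathbf x-\mathbf y|/r\big\rceil\,\omega_f(r)\le\omega_f(r)+\lambda|\mathbf x-\mathbf y|.$$
Let $\widetilde f$ approximate $f_*+\frac12\omega_f(r)$ with error at most $\lambda\epsilon_L$. Then
$$\|f-\widetilde f\|_\infty\le\tfrac12\omega_f(r)+\lambda\epsilon_L=a\,\omega_f(r).$$
Since $W=O(L)$, we have $r\le c(\nu,a)W^{-2/\nu}$. This proves Theorem 2. ∎
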